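# Optimal Tracking of Variational Inequalities with an Unknown Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadiji, Sachs and Guzmán showed that the $k$-periodic solutions of strongly monotone Lipschitz variational inequalities on $\mathbb R^d$ can be tracked with total squared error $O(D_0^2(\kappa^3k+\kappa^4\log K))$. Here $\kappa$ is the condition number, $D_0$ the initial distance and $K$ a known bound on $k$, and each operator is evaluated $K$ times. We reduce the error to $(1+O(\kappa^{-1/17}))\kappa^2kD_0^2$, with one evaluation per round, on any closed convex domain, and with no bound on the period. In high dimension this is optimal among deterministic algorithms, including the leading constant, even if the period is known. The result comes from a general reduction. Any contractive update rule can be turned into an algorithm that satisfies their path-length bound at all lags simultaneously, up to a bounded factor that tends to one with the contraction constant.

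## 1 Introduction and setting.

Equilibria driven by seasonal data may move a lot from one round to the next and very little from one season to the next. A learner who knows the length of the season can exploit this by keeping one iterate per phase. We ask how much is lost when that length is unknown and the seasons repeat only approximately.

**Formal setting.** We work in the model of Hadiji, Sachs and Guzmán (2024), cited below as [HSG]. Norms are Euclidean, and $\mathcal Z\subseteq\mathbb R^d$ is nonempty, closed and convex. In round $t$ there is an operator $F_t:\mathcal Z\to\mathbb R^d$ with a solution $Z_t^\star\in\mathcal Z$, meaning that
$$\langle F_t(Z_t^\star),Z-Z_t^\star\rangle\ge0\qquad\text{for all }Z\in\mathcal Z .$$
The learner commits to $Z_t\in\mathcal Z$ before receiving any information on $F_t$. Its tracking error is $\tau_T=\sum_{t=1}^T\|Z_t-Z_t^\star\|^2$.

**Definition (Contractive feedback, after [HSG, Definition 2.1]).** Let $C\in[0,1)$. The feedback is *$C$-contractive* if, after playing $Z_t$, the learner observes one vector $\Phi_t(Z_t)$ satisfying
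$$\|\Phi_t(Z_t)-Z_t^\star\|\le C\|Z_t-Z_t^\star\| .$$

For example, let $F_t$ be $L$-Lipschitz and $\mu$-strongly monotone, that is, $\langle F_t(Z)-F_t(Z'),Z-Z'\rangle\ge\mu\|Z-Z'\|^2$. Put $\kappa=L/\mu$. The forward step $\Phi_t(Z)=\operatorname{Proj}_{\mathcal Z}(Z-\mu L^{-2}F_t(Z))$ uses one evaluation of $F_t$ and has $C=\sqrt{1-\kappa^{-2}}$. Resolvent steps and some non-monotone games also qualify; see [HSG, Section 2.2].

For a *lag* $k\ge1$, define the initial error and the lag-$k$ quadratic path length by
$$S_k=\sum_{t=1}^{\min(k,T)}\|Z_1-Z_t^\star\|^2,\qquad P_k=\sum_{t=k+1}^T\|Z_t^\star-Z_{t-k}^\star\|^2 .$$
If the solutions are $k$-periodic, then $P_k=0$ and $S_k\le kD_0^2$, where $D_0=\max_t\|Z_1-Z_t^\star\|$.

**Summary of contributions.**

1. Theorem 1 extends the path-length bound of [HSG, Theorem 2.1] from lag $1$ to the best lag in hindsight. No term in $\log k$ or $\log K$ appears.
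2. Corollary 2 improves the constant bound of [HSG, Theorem 3.2]. It also answers, for Lipschitz operators, the question in [HSG, Section 6] of combining that guarantee with the single evaluation per round of their logarithmic one.
3. Theorem 3 shows that the periodic bound and the coefficient of $P_k$ are asymptotically exact.

| Result | Solutions | Tracking error | Calls per round | Needs $K$ |
|---|---|---|---|---|
| [HSG, Thm 2.1] | arbitrary | $\frac{S_1}{1-C}+\frac{P_1}{(1-C)^2}$ | 1 | no |
| **Theorem 1** | arbitrary | $(1+o(1))\min_k\big(\frac{S_k}{1-C}+\frac{P_k}{(1-C)^2}\big)$ | 1 | no |
| [HSG, Cor. 3.2] | periodic, bounded $\mathcal Z$ | $O(k\log T+\log K)$ | 1 | yes |
| [HSG, Thm 3.2] | periodic, $\mathcal Z=\mathbb R^d$ | $O(D_0^2(\kappa^3k+\kappa^4\log K))$ | $K$ | yes |
| **Corollary 2** | periodic, any $\mathcal Z$ | $(1+o(1))\kappa^2kD_0^2$ | 1 | no |

*Table 1. The terms $o(1)$ are bounded by a universal constant and vanish as $C\to1$ or $\kappa\to\infty$. The third row assumes bounded rather than Lipschitz operators and hides problem constants.*

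### 1.1 Related work.

Path-length bounds by contraction appear in Mokhtari et al. (2016), and Duvocelle et al. (2023) track slowly moving equilibria of games. For periodic solutions with an unknown period, the bounds of [HSG] are the best we know of. Hall and Willett (2013) and Zhang et al. (2023) bound dynamic regret against structured comparators, using dynamical models and dictionaries respectively. Van Weerelt et al. (2025) identify an internal model online, aiming at asymptotic tracking for quadratic costs.

Several of our tools are borrowed. The plan of aggregating cyclic forward methods that share one evaluation is from [HSG]. Our filters are a form of seasonal exponential smoothing (Winters, 1960). Adding the outputs of one-dimensional learners follows Cutkosky (2019). Our potential is dual to the shifted entropy (Buchbinder et al., 2014), and we use the second-order correction of Cesa-Bianchi et al. (2007) and Steinhardt and Liang (2014). The lower bound adapts the shrinking-sphere argument of Guille-Escuret et al. (2022).

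The main new ingredient is Lemma A.1. Since shifts commute, lags that all fit the past must nearly agree about the present. This is a quantitative relative of the periodicity theorem of Fine and Wilf (1965).

## 2 Tracking at all lags by contractive algorithms.

### 2.1 Aggregation of seasonal filters.

**General structure.** Translate the domain so that $Z_1=0$. The algorithm has a small parameter $\beta>0$, and we set
$$\nu=\beta^{34},\qquad J=\lceil\log_4\nu^{-3}\rceil .$$
It runs one base algorithm for each lag $p\in[K]$, where $K=\infty$, meaning all positive integers, is allowed.

In round $t$ it computes a scale $B_t\ge0$ and a point $z_t\in\mathbb R^d$, both defined below. It plays $Z_t=\operatorname{Proj}_{\mathcal Z}(z_t)$ and forms
$$g_t=z_t-\Phi_t(Z_t),\qquad h_t=\alpha_tg_t,\qquad \alpha_t=\begin{cases}1&\text{if }\|g_t\|^2\le\beta^{12}B_t,\\ \beta^{12}&\text{otherwise.}\end{cases}\tag{1}$$
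Rounds with $\alpha_t<1$ are called *damped*. Let $V_t=\sum_{s<t}\alpha_s\|g_s\|^2$.

**Base algorithms.** Lag $p$ keeps a prediction $x^p_t$ and a seasonal average $y^p_t$. Both equal $0$ for $t\le p$. With
$$r_t^p=\langle h_t,z_t-x_t^p\rangle,\qquad \eta_t^p=1-2\beta-\beta\operatorname{sign}(r_t^p),$$
the updates are
$$x^p_{t+p}=(1-\nu)(x_t^p-\eta_t^ph_t)+\nu z_t,\qquad y^p_{t+p}=(1-\nu)y_t^p+\nu z_t .\tag{2}$$
The number $r^p_t$ is the instantaneous regret against lag $p$. Letting the step size depend on its sign gives control of $\sum_t|r^p_t|$.

The *score* of lag $p$, which is available before round $t$, is
$$A_t^p=\max\Big\{V_t,\ \ \nu\sum_{s<t}\|z_s-y_s^p\|^2,\ \ \max_{s\le t}\|x_s^p-y_s^p\|^2,\ \ \sum_{s<t}|r_s^p|\Big\}.$$

**Aggregation.** Let $B_t$ be the smallest element of $\{0\}\cup\{4^n:n\in\mathbb Z\}$ that is at least $\min_pA_t^p$. Scores are nondecreasing in $t$, and so is $B_t$. An *epoch* is a maximal interval on which $B_t$ is constant.

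If $B_t=0$, set $z_t=0$. Otherwise, for $0\le j\le J$, consider the nonempty set
$$I_t^j=\{p\in[K]:A_t^p\le4^jB_t\}.$$
Let $m_t^j$ be its *center*: the mean of $(x^p_t)_{p\in I^j_t}$ if the set is finite, and $0$ if it is infinite. Define features, indexed by $i=(j,p)$ with $p\in\{0\}\cup[K]$, by
$$\psi_t^{j,0}=2^{-j}(m_t^j-m_t^0),\qquad \psi_t^{j,p}=2^{-j}(x_t^p-m_t^j)\,\mathbf 1\{p\in I_t^j\}\quad(p\ge1).$$
Let $\varphi(x)=e^x-1-x$ for $x\ge0$ and $\varphi(x)=0$ for $x<0$. If the current epoch began at $t_0$, set
$$z_t=m_t^0+\nu^4\sum_i\varphi'(X_t^i)\psi_t^i,\qquad X_t^i=-\sum_{s=t_0}^{t-1}\big(\ell_s^i+(\ell_s^i)^2\big),\qquad \ell_s^i=\frac{\langle h_s,\psi_s^i\rangle}{\beta^3B_s}.\tag{3}$$

> **Algorithm 1.** For $t=1,2,\dots$
> 1. Compute the scores, the scale $B_t$ and the point $z_t$.
> 2. Play $Z_t=\operatorname{Proj}_{\mathcal Z}(z_t)$ and observe $\Phi_t(Z_t)$.
> 3. Compute $h_t$ by (1) and update the base algorithms by (2).

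In round $t$, all lags $p\ge t$ have the same history and the same score, and they predict $0$. So even for $K=\infty$ the minimal score is attained and only finitely many features are nonzero. Apart from the projection and the feedback, a round takes $O(Jd\min(K,t))$ arithmetic operations.

**Theorem 1.** *There are universal constants $\beta_0,c>0$ such that, under $C$-contractive feedback, Algorithm 1 satisfies the following for every $T$ and every $K\in\mathbb N\cup\{\infty\}$.*

*(i) With $\beta=\min\{\beta_0,(1-C)^{1/34}\}$, for any sequence of solutions,*
$$\tau_T\le\big(1+c(1-C)^{1/34}\big)\min_{k\in[K]}\left(\frac{S_k}{1-C}+\frac{P_k}{(1-C)^2}\right).$$

*(ii) With $\beta=\min\{\beta_0,(1-C)^{1/33}\}$, if the solutions are $k$-periodic for some $k\in[K]$,*
$$\tau_T\le\big(1+c(1-C)^{1/34}\big)\frac{S_k}{1-C^2}.$$

The proof is in Appendix A, and its idea is as follows. The total squared dispersion of the predictions with small scores is bounded independently of their number. The usual $\log K$ in the cost of aggregation is therefore replaced by powers of $\log(1/\beta)$. Damping and the control of $\sum_t|r_t^p|$ reduce that cost by a factor $\beta^3$, which absorbs the logarithms.

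**Corollary 2 (Periodic solutions).** *Let the $F_t$ be $\mu$-strongly monotone and $L$-Lipschitz on a closed convex set, with $k$-periodic solutions. There is a deterministic algorithm, tuned only with $\mu$ and $L$ and observing only $F_t(Z_t)$, such that for all $T$,*
$$\tau_T\le(1+c\kappa^{-1/17})\,\kappa^2\sum_{t=1}^k\|Z_1-Z_t^\star\|^2\le(1+c\kappa^{-1/17})\,\kappa^2kD_0^2 .$$

*Proof.* Apply Theorem 1(ii) with $K=\infty$ to the forward step, for which $1-C\le1-C^2=\kappa^{-2}$. ∎

### 2.2 Tightness of the bounds.

The lower bound lets the learner know the lag and make several evaluations in parallel.

**Theorem 3.** *Let $0<\mu<L$, $C=\sqrt{1-\kappa^{-2}}$, $k\le T$ and $\delta_1,\dots,\delta_T\ge0$. Consider a deterministic learner on $\mathbb R^d$ that, in round $t$, chooses $Z_t$ and $Q$ query points and then observes $F_t$ at the query points. Suppose $d\ge(Q+2)T+k$. Then there are affine, $\mu$-strongly monotone, $L$-Lipschitz operators with*
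$$\|Z_t^\star-Z_1\|=\delta_t\quad(t\le k),\qquad\|Z_t^\star-Z_{t-k}^\star\|=\delta_t\quad(k<t\le T),$$
*such that $\|Z_t-Z^\star_t\|\ge\rho_t$ for all $t\le T$. Here $\rho_t=C\rho_{t-k}+\delta_t$, with $\rho_t=0$ for $t\le0$.*

The proof is in Appendix B. Taking $\delta_t=D_0$ for $t\le k$ and $\delta_t=0$ afterwards gives periodic solutions with
$$\tau_T\ge\big(1-C^{2\lfloor T/k\rfloor}\big)\kappa^2kD_0^2 .$$
Over all horizons and dimensions, the deterministic minimax error is thus $(1+O(\kappa^{-1/17}))\kappa^2kD_0^2$, whether or not $k$ is known.

Taking instead $\delta_t=0$ for $t\le k$ and $\delta_t=1$ afterwards gives $S_k=0$ and $\rho_t\to1/(1-C)$. Hence the coefficient $(1-C)^{-2}$ of $P_k$ cannot be lowered.

### 2.3 Comparison to existing results.

The term $k=1$ of the minimum in Theorem 1(i) is exactly the bound of [HSG, Theorem 2.1]. That term is linear in $T$ for nonconstant periodic solutions, while the minimum stays bounded.

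Relative to [HSG, Theorem 3.2], Corollary 2 lowers $\kappa^3k$ to $\kappa^2k$ and removes the term $\kappa^4\log K$. It also allows constraints and needs neither $K$ nor multiple evaluations. For gradients of smooth strongly convex functions on $\mathbb R^d$, the step size $1/L$ gives $C=1-1/\kappa$, and Theorem 1 yields $O(\kappa kD_0^2)$.

## 3 Application examples.

Both examples use Theorem 1(i) with $K=\infty$ and fixed $C$. The algorithm is the same in both. In general, these solutions neither are periodic nor have sublinear $P_1$.

**Example 1 (Periodicity in the limit).** Let $Z_t^\star=\bar Z_t+\xi_t$, where $(\bar Z_t)$ is $k$-periodic. Then $P_k\le4\sum_{t\le T}\|\xi_t\|^2$. The tracking error is $o(T)$ if $\xi_t\to0$, and it is bounded if $(\xi_t)$ is square summable. Periodicity in the limit is another case raised in [HSG, Section 6].

**Example 2 (Incommensurable seasons).** Let $Z_t^\star=\gamma(t\omega)$, where the Lipschitz map $\gamma:\mathbb R^m/\mathbb Z^m\to\mathcal Z$ and the frequencies $\omega\in\mathbb R^m$ are unknown. By Dirichlet's approximation theorem, for each integer $n\geq1$ there is a lag $k\le n^m$ such that every coordinate of $k\omega$ is within $1/n$ of an integer. For this lag, $S_k=O(n^m)$ and $P_k=O(T/n^2)$. Choosing $n=\lceil T^{1/(m+2)}\rceil$ gives $\tau_T=O(T^{m/(m+2)})$. In particular, one season of irrational length costs $O(T^{1/3})$.

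## 4 Discussion, limitations and future work.

Under contractive feedback, not knowing the period costs at most a universal factor, and this factor tends to one as $C\to1$. We have not optimized $c$ or the exponent $1/34$. The value of $c$ given by the proof is very large, so we claim no numerical advantage at moderate condition numbers.

The algorithm needs to know $C$, and in a game it requires the players to share the aggregation weights. Noisy feedback is not covered, nor are the regret bounds for non-Lipschitz operators in [HSG, Theorem 3.1]. The lower bound uses high dimension and operators that are not themselves periodic. Better rates may be possible in low dimension or when $F_{t+k}=F_t$.

## A Proof of Theorem 1.

The proof uses four lemmas. The first compares different lags, the next two analyze the aggregation within an epoch, and the last analyzes one base algorithm.

We write $\lesssim$ and $O(\cdot)$ for bounds up to universal constants, and put $\Lambda=\log(1/\beta)$. We assume $\beta\le\beta_0$, where $\beta_0$ is a sufficiently small universal constant. In particular $J+1\lesssim\Lambda$. Until the last step we also assume
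$$\nu\le1-C\le\beta^{33}.\tag{4}$$

Let $u_t=Z_t^\star$ and $e_t=z_t-u_t$. Projections are nonexpansive, so $\|Z_t-u_t\|\le\|e_t\|$ and $\|e_t-g_t\|\le C\|e_t\|$. Therefore
$$2\langle g_t,e_t\rangle\ge\|g_t\|^2+(1-C^2)\|e_t\|^2,\qquad\|g_t\|\ge\nu\|e_t\|.\tag{5}$$
We also have
$$\sum_{s<t}\|h_s\|^2\le V_t\le B_t,\qquad\|h_t\|^2\le\beta^{12}B_{t+1}.\tag{6}$$
The last inequality is immediate from (1) in an undamped round. In a damped round, $\|h_t\|^2=\beta^{12}\alpha_t\|g_t\|^2\le\beta^{12}V_{t+1}$.

Extend all sequences by zero to $t\le0$, and define the filters
$$(H_pv)_t=\nu\sum_{n\ge1}(1-\nu)^{n-1}v_{t-np}.$$
They are convolutions, so they commute. Unrolling (2) gives
$$y^p=H_pz,\qquad x^p-y^p=-\tfrac{1-\nu}{\nu}H_p(\eta^ph).\tag{7}$$
By Jensen's inequality, $\|(H_pv)_t\|^2\le\nu\sum_n(1-\nu)^{n-1}\|v_{t-np}\|^2$. Bounding each weight by $\nu$, summing over $p$, and summing over time give, respectively, the three bounds in
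$$\max\Big\{\nu^{-1}\|(H_pv)_t\|^2,\ \ \sum_{q\ge1}\|(H_qv)_t\|^2,\ \ \sum_{s\le t}\|(H_pv)_s\|^2\Big\}\le\sum_{s<t}\|v_s\|^2.\tag{8}$$

### A.1 Lags with small scores agree.

**Lemma A.1.** *Let $I$ be a nonempty set of lags with $A_t^p\le A$ for all $p\in I$, and let $m$ be its center in round $t$. Then $m$ lies in the convex hull of $(x^p_t)_{p\in I}$, and*
$$\|x_t^p-x_t^q\|\le4\sqrt A\quad(p,q\in I),\qquad\sum_{p\in I}\|x_t^p-m\|^2\le6A/\nu^2 .$$

*Proof.* Since $H_pH_q=H_qH_p$,
$$y^p-y^q=H_p(z-y^q)-H_q(z-y^p).\tag{9}$$
For $q\in I$ we have $\sum_{s<t}\|z_s-y^q_s\|^2\le A/\nu$. The first bound in (8) thus gives $\|y_t^p-y_t^q\|\le2\sqrt A$. Together with $\|x^p_t-y^p_t\|\le\sqrt A$, this proves the first inequality.

Suppose $I$ is finite, and let $\bar y$ be the mean of $(y_t^p)_{p\in I}$. By (9) and the second bound in (8),
$$\sum_{p\in I}\|y_t^p-\bar y\|^2=\frac1{2|I|}\sum_{p,q\in I}\|y_t^p-y_t^q\|^2\le\frac2{|I|}\sum_{q\in I}\sum_{p\in I}\big\|(H_p(z-y^q))_t\big\|^2\le\frac{2A}\nu .$$
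By (7), $\|x_t^p-y_t^p\|\le\nu^{-1}(H_pv)_t$ for the scalar sequence $v_s=\|h_s\|$. Hence (8) gives $\sum_p\|x_t^p-y_t^p\|^2\le V_t/\nu^2\le A/\nu^2$. The mean minimizes the sum of squared distances, so
$$\sum_{p\in I}\|x_t^p-m\|^2\le\sum_{p\in I}\|x_t^p-\bar y\|^2\le\frac{2A}{\nu^2}+\frac{4A}\nu\le\frac{6A}{\nu^2}.$$

If $I$ is infinite, it contains a lag $p\ge t$, for which $x_t^p=0=m$. The centers of $I\cap[n]$ tend to $0$ as $n\to\infty$, so the second inequality follows from the finite case by taking limits. ∎

### A.2 Aggregation within an epoch.

Fix an epoch with scale $B>0$ and first round $t_0$, and fix a round $t$ of this epoch. In this subsection, sums over $s$ run over $t_0\le s<t$ unless indicated otherwise. For such $s$ we have $B_{s+1}=B$, so (6) gives
$$\|h_s\|\le\beta^6\sqrt B,\qquad\sum_s\|h_s\|^2\le B .$$
Within the epoch, the sets $I_s^j$ shrink with $s$ and grow with $j$.

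**Lemma A.2.** *If $p\in I_t^j$ and $i\in\{(j,0),(j,p)\}$, then $\sum_s(\ell_s^i)^2\lesssim2^j\Lambda$.*

*Proof.* We may assume $t>t_0$. Put $A=4^jB$ and $b=4\beta^62^jB\le A$. We claim that for $j'\in\{0,j\}$,
$$\sum_s\langle h_s,x_s^p-m_s^{j'}\rangle^2\lesssim\Lambda bA.\tag{10}$$
The lemma follows from this claim. Indeed, $2^j\psi_s^{j,p}=x_s^p-m_s^j$ and $2^j\psi_s^{j,0}=(x_s^p-m_s^0)-(x_s^p-m_s^j)$, and $bA/(2^j\beta^3B)^2=4\cdot2^j$.

For $q\in I_{t_0}^{j'}$, let $t_q$ be the last $s\in[t_0,t)$ with $q\in I_s^{j'}$. For $t_0\le s\le t_q$, Lemma A.1 gives
$$|r_s^q-r_s^p|=|\langle h_s,x_s^p-x_s^q\rangle|\le b .$$
Moreover, $\sum_{s<t_q}(|r_s^q|+|r_s^p|)\le A_{t_q}^q+A_{t_q}^p\le2A$. Therefore
$$\sum_{s=t_0}^{t_q}\langle h_s,x_s^p-x_s^q\rangle^2\le b(2A+b)\le3bA.\tag{11}$$

Let $n=\lceil\nu^{-3}\rceil$. List the $n$ lags with the largest values of $t_q$, or all of them if there are fewer, as $q_1,q_2,\dots$ in nonincreasing order of $t_q$. The listed lags belonging to $I_s^{j'}$ are then $q_1,\dots,q_{n_s}$, where $n_s=\min(n,|I_s^{j'}|)\ge1$. Let $\tilde m_s$ be the mean of their predictions. By Jensen's inequality and (11),
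$$\sum_s\langle h_s,x_s^p-\tilde m_s\rangle^2\le\sum_s\frac1{n_s}\sum_{l\le n_s}\langle h_s,x_s^p-x_s^{q_l}\rangle^2\le\sum_{l\le n}\frac{3bA}l\lesssim\Lambda bA .$$

If $n_s<n$, then $\tilde m_s=m_s^{j'}$. Otherwise, Jensen's inequality and Lemma A.1 give $\|\tilde m_s-m_s^{j'}\|^2\le6A/(n\nu^2)\le6\nu A$. Thus
$$\sum_s\langle h_s,\tilde m_s-m_s^{j'}\rangle^2\le6\nu AB\le bA,$$
which proves (10). ∎

**Lemma A.3.** *For every $0\le j\le J$ and $p\in I_t^j$,*
$$\sum_sr_s^p\lesssim\beta^3\Lambda\,4^jB.$$
*Moreover, $\|z_t-m_t^0\|\lesssim\beta^{-3}\sqrt B$.*

*Proof.* By Lemma A.1, in every round of the epoch the features satisfy
$$\|\psi^i\|\le4\sqrt B,\qquad\sum_i\|\psi^i\|^2\le(J+1)(16+6\nu^{-2})B\le\nu^{-3}B.\tag{12}$$
Hence $|\ell_s^i|\le4\beta^3\le1/8$ and $\sum_s\sum_i(\ell_s^i)^2\le\beta^{-6}\nu^{-3}\le\nu^{-4}$.

The derivative $\varphi'$ is locally Lipschitz, and $\varphi''(y)\le(1+\varphi'(x))e^{|y-x|}$ for all $x$ and all $y\ne0$. For $|\ell|\le1/8$, Taylor's formula gives
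$$\begin{aligned}\varphi(x-\ell-\ell^2)&\le\varphi(x)-\varphi'(x)(\ell+\ell^2)+\tfrac12e^{9/64}\big(\tfrac98\big)^2(1+\varphi'(x))\ell^2\\&\le\varphi(x)-\varphi'(x)\ell+\ell^2 .\end{aligned}$$
Apply this with $x=X^i_s$ and $\ell=\ell^i_s$, and sum over $i$ and $s$. With $W=\nu^4\sum_i\varphi(X_t^i)$, definition (3) yields
$$\sum_s\langle h_s,z_s-m_s^0\rangle\le\beta^3B(1-W).$$

For $p\in I^j_t$ we have $x_s^p=m_s^0+2^j(\psi_s^{j,0}+\psi_s^{j,p})$. Also $-\sum_s\ell_s^i=X_t^i+\sum_s(\ell_s^i)^2$. Therefore
$$\frac1{\beta^3B}\sum_sr_s^p\le1-W+2^j\sum_{i\in\{(j,0),(j,p)\}}\Big(X_t^i+\sum_s(\ell_s^i)^2\Big).$$
The concave function $x\mapsto2^jx-\frac12\nu^4\varphi(x)$ is maximal at $x=\log(1+2^{j+1}\nu^{-4})\lesssim\Lambda$, so its maximum is $O(2^j\Lambda)$. Together with Lemma A.2, this gives
$$\frac1{\beta^3B}\sum_sr_s^p\le-\frac W2+O(4^j\Lambda).\tag{13}$$
Since $W\ge0$, the first claim follows.

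Now take $j=0$ and any $p\in I_t^0$. Then $\sum_sr_s^p\ge-A_t^p\ge-B$, so (13) gives $W\lesssim\beta^{-3}$. We have $\varphi'\le\varphi+\sqrt{2\varphi}$, because $\varphi(x)\ge x^2/2$ for $x\ge0$. By (12) and Cauchy–Schwarz,
$$\|z_t-m_t^0\|\le4W\sqrt B+\sqrt{2\nu^4W}\sqrt{\nu^{-3}B}\lesssim\beta^{-3}\sqrt B.\qquad∎$$

Combining the last bound with Lemma A.1 shows that, for any round $t$ and lag $k$,
$$\|z_t-x_t^k\|\lesssim\beta^{-3}\sqrt A\qquad\text{whenever }A\ge\max(B_t,A_t^k).\tag{14}$$
This also holds if $B_t=0$. In that case all earlier $z_s$ and $h_s$ vanish, so $z_t=x_t^k=0$.

### A.3 Analysis of a base algorithm.

Fix $T$ and $k\in[K]$. We may assume $k\le T$, since $S_k$ and $P_k$ are constant for $k\ge T$. We drop the superscript $k$ from $x,y,r,\eta$ and set
$$E=\sum_{t\le T}\|e_t\|^2,\qquad N=S_k+\frac{P_k}\nu,\qquad M=N+\nu E,\qquad R=\max\Big\{0,\sum_{t\le T}r_t\Big\}.$$
Let $E'$ be the part of $E$ that comes from damped rounds. Put $\lambda=1-C^2-\nu$. By (4), $1-C^2\ge3\nu/2$, so $\lambda\ge(1-C^2)/3\ge\nu/2$.

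**Lemma A.4.** *We have*
$$(1-10\beta)\lambda E\le N+(1-C^2)E'+2R,\tag{15}$$
$$A_{T+1}^k+\max_{t\le T}\|x_t-u_t\|^2\lesssim(M+R)/\beta.\tag{16}$$

*Proof.* For this proof, redefine $u_t=u_{t-k}$ for $t>T$. Put $\Delta_t=u_{t+k}-u_t$ and $U_t=\|x_t-u_t\|^2$. By (2),
$$x_{t+k}-u_{t+k}=(1-\nu)(x_t-\eta_th_t-u_t)+\nu e_t-\Delta_t .$$
Use $\|a-a'\|^2\le\|a\|^2/(1-\nu)+\|a'\|^2/\nu$ and then convexity to get
$$U_{t+k}\le\|x_t-\eta_th_t-u_t\|^2+\frac\nu{1-\nu}\|e_t\|^2+\frac{\|\Delta_t\|^2}\nu .$$
Expand the first term, noting that $\langle h_t,x_t-u_t\rangle=\langle h_t,e_t\rangle-r_t$. By (5), $\|h_t\|^2\le\alpha_t\|g_t\|^2$ and $\eta_t(1-\eta_t)\ge\beta/2$, we obtain for $t\le T$
$$U_{t+k}\le U_t-\eta_t\alpha_t(1-C^2)\|e_t\|^2-\frac\beta2\alpha_t\|g_t\|^2+2\eta_tr_t+\frac{\nu\|e_t\|^2}{1-\nu}+\frac{\|\Delta_t\|^2}\nu.\tag{17}$$

The choice of step size gives $\eta_t\ge1-3\beta$ and $\eta_tr_t=(1-2\beta)r_t-\beta|r_t|$. Sum (17) over $t\le T$ and use $\sum_{t\le k}U_t=S_k$:
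$$(1-3\beta)(1-C^2)(E-E')+\frac\beta2V_{T+1}+2\beta\sum_{t\le T}|r_t|\le N+\frac{\nu E}{1-\nu}+2R.\tag{18}$$
This implies (15), because
$$(1-3\beta)(1-C^2)-\frac\nu{1-\nu}\ge\lambda-9\beta\lambda-2\nu^2\ge(1-10\beta)\lambda .$$

Inequality (18) also gives $V_{T+1}+\sum_{t\le T}|r_t|\lesssim(M+R)/\beta$. Summing (17) along one residue class modulo $k$ then shows that, for $t\le T+1$,
$$U_t\le N+2\nu E+2\sum_{s\le T}|r_s|\lesssim(M+R)/\beta .$$

It remains to bound the two terms of the score that involve $y$. The sequence $f=u-H_ku$ satisfies $f_t=u_t$ for $t\le k$ and $f_{t+k}=(1-\nu)f_t+\Delta_t$. As in the proof of [HSG, Theorem 2.1], convexity gives
$$\|f_{t+k}\|^2\le(1-\nu)\|f_t\|^2+\|\Delta_t\|^2/\nu .$$
Hence $\|f_t\|^2\le N$ for all $t$, and $\nu\sum_{t\le T}\|f_t\|^2\le N$. We have $y-u=H_ke-f$ and $z-y=e-H_ke+f$. The first and third bounds in (8) therefore yield
$$\max_{t\le T+1}\|y_t-u_t\|^2\lesssim M,\qquad\nu\sum_{t\le T}\|z_t-y_t\|^2\lesssim M .$$
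Since $\|x_t-y_t\|^2\le2U_t+2\|y_t-u_t\|^2$, this proves (16). ∎

### A.4 Conclusion of the proof.

If $A_{T+1}^k=0$, then $g_t=0$ for all $t\le T$, and $E=0$ by (5). Otherwise, let $A$ be the smallest integer power of $4$ that is at least $A_{T+1}^k$. Then $A\le4A^k_{T+1}$, and $B_t\le A$ for all $t\le T+1$.

We divide the rounds $t\le T$ into three classes.

- *Early* rounds have $B_{t+1}<4^{-J}A$. They form an initial segment.
- *Switching* rounds are the other rounds with $B_{t+1}>B_t$. There are at most $J+1$ of them.
- *Regular* rounds have $B_t=B_{t+1}=4^{-j}A$ for some $0\le j\le J$.

**Bounding the regret.** Over the early rounds, $\sum\alpha_t\|g_t\|^2\le4^{-J}A\le\nu^3A$. By (7) and (8), $\sum\|x_t-y_t\|^2\le\nu A$ over the same rounds. Cauchy–Schwarz and (5) give, respectively,
$$\sum_{\rm early}r_t\le\sqrt{\nu^3A}\Big(\sqrt{A/\nu}+\sqrt{\nu A}\Big)\le2\nu A,\qquad\sum_{\rm early}\|e_t\|^2\le\frac{\nu^3A}{\nu^2\beta^{12}}\le A.\tag{19}$$

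In a switching round, (6) and (14) give $|r_t|\lesssim\beta^6\sqrt A\cdot\beta^{-3}\sqrt A=\beta^3A$.

For each $j$, the regular rounds of scale $4^{-j}A$, if any, form an interval $[t_0,t)$. Here $t_0$ starts an epoch, and $t\le T+1$ belongs to that epoch. Since $A_t^k\le A$, we have $k\in I_t^j$. By Lemma A.3, the regret on this interval is at most $O(\beta^3\Lambda A)$.

Adding the three classes gives $R\lesssim\beta^3\Lambda^2A$, so $R\le\beta^2A$ for small $\beta_0$. Substituting into (16) gives $A\lesssim M/\beta+\beta A$. For small $\beta_0$ the last term can be absorbed, and hence
$$A\lesssim M/\beta,\qquad R\lesssim\beta M.\tag{20}$$

**Bounding the error in damped rounds.** A damped regular round of scale $B$ increases $V_t$ by more than $\beta^{24}B$, and still $V_{t+1}\le B$. So at most $(J+1)(\beta^{-24}+1)$ damped rounds are not early. By (14), (16) and (20), every round $t\le T$ satisfies
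$$\|e_t\|^2\le2\|z_t-x_t\|^2+2\|x_t-u_t\|^2\lesssim\beta^{-7}M .$$
With (19), this gives $E'\lesssim\Lambda\beta^{-31}M$. Since $1-C^2\le2\beta^{33}$ by (4), we conclude that $(1-C^2)E'\lesssim\beta M$.

**Combining the bounds.** Inequality (15) now reads
$$(1-10\beta)\lambda E\le N+O(\beta)(N+\nu E).$$
Using $\nu\le2\lambda$ and $\tau_T\le E$, we obtain, under assumption (4),
$$\tau_T\le(1+O(\beta))\,\frac{S_k+P_k/\nu}{1-C^2-\nu}.\tag{21}$$

If $\beta=(1-C)^{1/34}$, then (4) holds with $\nu=1-C$. The denominator in (21) equals $C(1-C)$, and $1/C\le1+\beta$. This gives (i).

If $\beta=(1-C)^{1/33}$, then (4) holds with $\nu=\beta(1-C)$. The denominator is at least $(1-\beta)(1-C^2)$, and $P_k=0$ for $k$-periodic solutions. This gives (ii).

In the remaining case, $\beta=\beta_0$. The feedback is then also $C'$-contractive, with $C'=1-\beta_0^{34}$ in (i) and $C'=1-\beta_0^{33}$ in (ii). Applying (21) with $C'$ gives $\tau_T\lesssim S_k+P_k$. Since $(1-C)^{1/34}\ge\beta_0$ in this case, both claims hold after enlarging $c$. ∎

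## B Proof of Theorem 3.

Translate so that $Z_1=0$. We first answer the learner's queries, and then construct operators that agree with the answers.

Set $a_t=0$ for $t\le k$. In round $t$, choose a unit vector $n_t$ orthogonal to $n_1,\dots,n_{t-1}$ and to all plays and queries of rounds $1,\dots,t$. Answer each query $Z$ with
$$\mu(Z-a_t)-L\rho_tn_t,\tag{22}$$
and set $a_{t+k}=a_t+\rho_tn_t/\kappa$.

After round $T$, choose orthonormal vectors $v_{T+1},\dots,v_{T+k}$ that are orthogonal to all plays, all queries and all $n_t$. These choices are possible because $d\ge(Q+2)T+k$. For $t=T,\dots,1$, define
$$v_t=n_t/\kappa+Cv_{t+k},\qquad Z_t^\star=a_t+\rho_tv_t .$$
By backward induction, $v_t$ is a unit vector in the span of $n_t,\dots,n_T,v_{T+1},\dots,v_{T+k}$. The vector $a_t$ lies in the span of $n_1,\dots,n_{t-1}$. Thus $n_t$ and $v_{t+k}$ are orthonormal, and both are orthogonal to $a_t$, to $Z_t$ and to the queries of round $t$.

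Define
$$F_t(Z)=G_t(Z-Z_t^\star),\qquad G_t=\mu\,\mathrm{Id}+LC\big(n_tv_{t+k}^\top-v_{t+k}n_t^\top\big).$$
The second term of $G_t$ is skew-symmetric with norm $LC$. So $F_t$ is $\mu$-strongly monotone, with Lipschitz constant $\sqrt{\mu^2+L^2C^2}=L$ and solution $Z_t^\star$. Furthermore,
$$G_tv_t=(\mu/\kappa+LC^2)\,n_t+(\mu C-LC/\kappa)\,v_{t+k}=Ln_t .$$
For a query $Z$ of round $t$, orthogonality gives $G_t(Z-a_t)=\mu(Z-a_t)$. Hence $F_t(Z)$ equals (22), and the deterministic learner makes the same plays against the fixed sequence $(F_t)$.

For $t\le k$ we have $\|Z_t^\star\|=\rho_t=\delta_t$. For $t+k\le T$, the identity $Z_t^\star=a_{t+k}+C\rho_tv_{t+k}$ gives $Z_{t+k}^\star-Z_t^\star=\delta_{t+k}v_{t+k}$. Finally, $v_t$ is orthogonal to $Z_t-a_t$, so
$$\|Z_t-Z_t^\star\|^2=\|Z_t-a_t\|^2+\rho_t^2\ge\rho_t^2.\qquad∎$$
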